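# HYPERBOLIC DISTANCE AND THE SIZE OF ONE HIDDEN LAYER NEURAL NETWORKS FOR COMPLEX VALUED LIPSCHITZ PRODUCTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Multivariate neural network operators are built from products of univariate functions. We study how many neurons a network with one hidden layer needs for such a product. Let $F(x)=f_1(x_1)\cdots f_N(x_N)$ on $[-1,1]^N$, with arbitrary complex valued $L$-Lipschitz factors of maximum modulus one. Fix a small uniform error and use sigmoid neurons with output coefficients bounded by one. Then the logarithm of the least number of neurons agrees, up to powers of $\log(2NL)$, with a number $\Delta$ defined by univariate problems. Essentially, $\log\Delta$ is the hyperbolic distance from the slightly contracted factors to the absolutely convex hull of the exponentials $e^{i\xi t}$. If the factors are concentrated within distance $c/N$ of the origin, the lower bound holds for arbitrary continuous activations and unrestricted weights. We compute the growth exponent of $\Delta$ for powers of a decaying profile with finitely many analytic peaks, under arithmetic assumptions in one case. It can depend on the rational relations between the peaks.

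## 1. INTRODUCTION

Jackson type inequalities for neural network operators were developed by Anastassiou, by Chen and Cao [8], and by Costarelli and Spigler [9]. In [1], Anastassiou treats complex valued functions on a box, with a different general sigmoid in each coordinate. His operators are assembled from products of $N$ univariate densities, and they map product data to products. They are associated there with feed-forward networks having one hidden layer. A product is not a neuron, however, and the cost of replacing it by neurons is not addressed.

Deeper networks handle products well [6], [12]. For one hidden layer, the standard upper bound is Barron's [3], in terms of a Fourier norm. That norm typically grows exponentially with the number of factors. Exponential lower bounds are known for particular targets [10], [11], [17], [22]. The closest to our setting is that of Venturi, Jelassi, Ozuch and Bruna [21], for an oscillatory product. We know of no earlier criterion that decides how hard a given product is.

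We give such a criterion for all products of $L$-Lipschitz factors of maximum modulus one. The networks have the form

$$\sum_{k=1}^m c_k\,\sigma(\langle a_k,x\rangle+b_k),\qquad a_k\in\mathbb R^N,\ b_k\in\mathbb R,\ c_k\in\mathbb C,\ |c_k|\le 1,\tag{1}$$

where $\sigma$ is any fixed general sigmoid. Let $W_\varepsilon$ be the least $m$ giving uniform error at most $\varepsilon$, and put $\ell=\log(2NL)$. Theorem 3.1 states that, for $\varepsilon$ below an absolute constant,

$$c\,\Delta\,\ell^{-2}-C\ell\ \le\ \log W_\varepsilon\ \le\ C\,\Delta\,\ell\,\log(1/\varepsilon),$$

with $\Delta$ as in Definition 2.1. For concentrated factors, the lower bound needs no restriction on the coefficients or on the continuous activations. This includes the normalized units $Z(nx)/Z(0)$ of [1] when $n$ is at least a sufficiently large multiple of $N$.

Theorem 3.3 evaluates $\Delta$ for powers of one profile. For example, take a real decaying profile with exactly four nondegenerate analytic peaks, of values $1,1,1,-1$. Then $\Delta\asymp N$ if the peaks are at $0,1,2,3$, while $\Delta=N^{2/3+o(1)}$ if they are at $0,1,\sqrt2,\sqrt3$.

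Several ideas come from elsewhere. We use Barron's sampling argument, Calderón's duality theorem [7], a multiplier of Babenko [2], a level set iteration of John–Strömberg type [19], and the comparison of rank and trace norm from communication complexity [14]. Our Möbius deformation was suggested by the mean estimation algorithm of Kothari and O'Donnell [13]. The exponent $1/2$ in Theorem 3.3 is the continuous counterpart of the results of Nisan and Szegedy [15] and Razborov [16]. The roles of phases and of orders of contact have precedents in the study of convolution powers [5], [20].

## 2. BASICS

### 2.1. Sigmoids, products and networks

Following [1], a *general sigmoid* is an odd, strictly increasing $C^2$ function $h$ with $h(+\infty)=1$ that is strictly concave on $[0,\infty)$. Its density

$$\psi_h(t)=\tfrac14\big(h(t+1)-h(t-1)\big)$$

is even and decreases strictly to $0$ on $[0,\infty)$. The operators of [1] are

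$$A_n(f,x)=\frac{\sum_k f(k/n)Z(nx-k)}{\sum_k Z(nx-k)},\qquad Z(x)=\prod_{j=1}^N\psi_{h_j}(x_j),\tag{2}$$

where $k/n$ runs over the grid points of a box.

Throughout, $I=[-1,1]$, $N\ge2$, $L\ge1$ and $\ell=\log(2NL)$. The functions $f_j:I\to\mathbb C$ are $L$-Lipschitz, $\max|f_j|=1$, and

$$F(x)=\prod_{j=1}^Nf_j(x_j).\tag{3}$$

Thus $|F(x)-F(y)|\le L\|x-y\|_1$. Unless stated otherwise, $c,C$ denote positive absolute constants.

We write $W_\varepsilon$ for the least size of a network (1) within $\varepsilon$ of $F$ on $I^N$. We write $W^*_\varepsilon$ for the least $m$ such that some sum $\sum_{k=1}^m\varphi_k(\langle a_k,x\rangle)$, with arbitrary continuous $\varphi_k:\mathbb R\to\mathbb C$, is within $\varepsilon$ of $F$ on $I^N$. Clearly $W_\varepsilon^*\le W_\varepsilon$.

### 2.2. The Fourier norm

For a function $G$ on a subset $E$ of a Euclidean space, $\|G\|_{A(E)}$ is the infimum of the total variations of complex measures $\nu$ with $G(x)=\int e^{i\langle\xi,x\rangle}d\nu(\xi)$ on $E$. This norm dominates the supremum norm, is submultiplicative, and is invariant under conjugation. Periodic extension by reflection and the Cauchy–Schwarz inequality give

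$$\|g\|_{A(I)}\le C\big(\|g\|_\infty+\operatorname{Lip}g\big).\tag{4}$$

Put $B_\varepsilon=\inf\{\|G\|_{A(I^N)}:\ |F-G|\le\varepsilon\text{ on }I^N\}$. The first lemma compares it with the network sizes.

**Lemma 2.1.** *Let $0<\varepsilon\le1/2$. Then*

*(i) $W_{6\varepsilon}\le\big(NL(2+B_\varepsilon)/\varepsilon\big)^C$;*

*(ii) $B_{2\varepsilon}\le CN^2L\,\varepsilon^{-1}W_\varepsilon$;*

*(iii) if $\varepsilon\le10^{-4}$ and $|f_j(t)|\le\varepsilon$ for all $j$ and all $|t|\ge\varepsilon/N$, then $B_{4\varepsilon}\le CNL\,\varepsilon^{-1}\sqrt{W_\varepsilon^*}$.*

*Proof.* Let $\eta=\varepsilon/(2NL)$ and $TG(x)=\mathbb E\,G((1-\eta)x+\eta U)$, with $U$ uniform on $I^N$. If $G$ is within $\varepsilon$ of $F$, then $TG$ is within $2\varepsilon$.

(i) Take such a $G$, represented by a measure of variation at most $B=2+B_\varepsilon$. The operator $T$ multiplies the amplitude at frequency $\xi$ by at most $\min\{1,1/(\eta\|\xi\|_\infty)\}$. So we may discard the frequencies with $\|\xi\|_\infty>\Xi:=B/(\eta\varepsilon)$, at the cost of an error $\varepsilon$.

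What remains is the mean of a random exponential of amplitude at most $B$, which is $BN\Xi$-Lipschitz for $\|\cdot\|_\infty$. Apply Hoeffding's inequality and a union bound on a grid of mesh $\varepsilon/(2BN\Xi)$. Some average of $CB^2\varepsilon^{-2}N\log(BN\Xi/\varepsilon)$ samples is then within $2\varepsilon$ of the mean on $I^N$.

Finally, approximate $e^{iy}$ on $[-N\Xi,N\Xi]$ by a step function, and replace each jump by a steep sigmoid. Error $\varepsilon/B$ requires $CN\Xi B/\varepsilon$ sigmoids with bounded coefficients. Repeating neurons makes all final coefficients at most one in modulus.

(ii) The image under $T$ of a neuron in (1) has the form $g(\langle e,x\rangle)$, with $\|e\|_1=1$ and $|g|\le1$. Its partial derivatives are bounded by $1/\eta$, so $\operatorname{Lip}g\le N/\eta$. Now use (4).

(iii) Let $G$ be a sum of $m=W_\varepsilon^*$ ridge functions within $\varepsilon$ of $F$, and let $D=\lceil(NL/\varepsilon)^2\rceil$. Consider the $C^1$ probability density

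$$k(y)=\prod_j2D\cos^2(\pi Dy_j),\qquad\|y\|_\infty\le1/(2D).$$

Under $k$, the variables $\partial_j\log k$ are independent, with mean $0$ and variance $4\pi^2D^2$. Hence $\|\partial_vk\|_1\le2\pi D\|v\|_2$.

The $D$-fold convolution $k^{*D}$ is supported in $\frac12I^N$, and its coordinates have variance at most $1/(4D)$. So $G_1=G*k^{*D}$ satisfies

$$|G_1-F|\le2\varepsilon,\qquad|\partial_v^DG_1|\le2(2\pi D\|v\|_2)^D\qquad\text{on }\tfrac12I^N.$$

Let $P$ be the Taylor polynomial of $G_1$ at $0$ of degree $D-1$. For $\|x\|_2\le1/40$ the remainder is at most $2(2\pi e/40)^D\le\varepsilon$, so $|P-F|\le3\varepsilon$ there. Convolution and Taylor expansion preserve each ridge direction. Therefore the kernel $P(x-y)$ has rank at most $mD$.

Let $b=1/(80\sqrt N)$. Put $\varphi(t)=b^{-1/2}\cos(\pi t/2b)$ for $|t|\le b$, and $\varphi=0$ elsewhere. Put $\Phi(x)=\prod_j\varphi(x_j)$. The kernel $\Phi(x)P(x-y)\Phi(y)$ has Hilbert–Schmidt norm at most $2$ and rank at most $mD$. It therefore equals $\sum s_l\alpha_l(x)\overline{\beta_l(y)}$, with unit vectors $\alpha_l,\beta_l\in L^2$ and $\sum|s_l|\le2\sqrt{mD}$. Set $x=y+z$ and integrate in $y$. Plancherel's theorem gives

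$$\|P\Omega\|_{A(\mathbb R^N)}\le2\sqrt{mD},\qquad\Omega=\Phi*\Phi.$$

Here $0\le\Omega\le1$, and $\Omega$ is supported in $\|z\|_2\le1/40$. Also $1-\varphi*\varphi(t)\le\frac12t^2\|\varphi'\|_2^2=800\pi^2Nt^2$. Thus $1-\Omega(z)\le\varepsilon$ if $\|z\|_\infty\le\varepsilon/N$. At all other points $|F(z)|\le\varepsilon$. Hence $|P\Omega-F|\le4\varepsilon$ on $I^N$. □

### 2.3. The hyperbolic distance

For $|z|,|w|<1$ put

$$H(z,w)=\frac{|1-\bar zw|^2}{(1-|z|^2)(1-|w|^2)}=1+\frac{|z-w|^2}{(1-|z|^2)(1-|w|^2)}.\tag{5}$$

Then $H=\cosh^2(\varrho/2)$, where $\varrho$ is the Poincaré distance. By the Schwarz–Pick lemma, holomorphic self-maps of the disc do not increase $H$. The sets $\{w:H(z,w)\le D\}$ are Euclidean discs. Moreover,

$$H(z,w)\le4H(z,v)H(v,w),\tag{6}$$

$$\max\{|z-w|,\,1-|w|\}\le|1-\bar zw|\le4H(z,w)(1-|z|),\tag{7}$$

$$H(r^\alpha w,rw)\le2/\alpha\qquad(0<r<1,\ 0<\alpha\le1,\ |w|\le1).\tag{8}$$

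Indeed, (6) follows from the triangle inequality. The first inequality in (7) is elementary, and together with (5) it gives the second. For (8), reduce to $w=1$ by Schwarz–Pick and use $1-r^\alpha\ge\alpha(1-r)$.

**Definition 2.1.** The *hyperbolic index* of the product (3) is

$$\Delta=\inf\ \max_{1\le j\le N}\ \sup_{t\in I}H\big(r_jf_j(t),g_j(t)\big).\tag{9}$$

The infimum is over $r_j\in(0,1)$ with $\prod_jr_j\ge1/2$, and over $g_j$ with $\|g_j\|_{A(I)}<1$.

Taking $g_j=0$ shows that $1\le\Delta\le CN$. From now on $X=I\cap\lceil4NL\rceil^{-1}\mathbb Z$. It is enough to solve (9) on this grid.

**Lemma 2.2.** *Let $u$ be $L$-Lipschitz on $I$ with $|u|\le e^{-1/N}$. Suppose $\|g\|_{A(X)}<1$ and $H(u,g)\le D$ on $X$. Then the piecewise linear interpolant $\tilde g$ of $g$ is $10NL$-Lipschitz, $\|\tilde g\|_{A(I)}<1$, and $H(u,\tilde g)\le8D$ on $I$.*

*Proof.* The Lipschitz bound is clear. By Poisson summation, the linear interpolant of $e^{i\xi t}$ on $\eta\mathbb Z$ is

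$$\sum_k\Big(\frac{\sin(\eta\xi/2+\pi k)}{\eta\xi/2+\pi k}\Big)^2e^{i(\xi+2\pi k/\eta)t}.$$

This is a convex combination of exponentials, which gives the norm bound. If $t'$ is a grid neighbour of $t$, then $H(u(t),u(t'))\le2$, because $1-|u|^2\ge1/N$. By (6), $H(u(t),g(t'))\le8D$ for both neighbours. Convexity of discs finishes the proof. □

### 2.4. Holomorphic functions on a strip

Let $S=\{0\le\operatorname{Re}z\le1\}$, and let $\mathcal O$ be the class of bounded continuous functions on $S$ that are holomorphic inside. Let $\omega_z$ be the harmonic measure of $S$ at $z$, restricted to $i\mathbb R$. Its mass is $1-\operatorname{Re}z$, and

$$\log|Q(z)|\le\int\log|Q|\,d\omega_z+\operatorname{Re}z\cdot\log\sup_S|Q|,\qquad Q\in\mathcal O.\tag{10}$$

For $f\in\mathbb C^X$ and $0<\theta<1$, let $\|f\|_\theta$ be the infimum of the numbers $\beta$ for which some $\phi\in\mathcal O^X$ satisfies

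$$\phi(\theta)=f,\qquad\max_X|\phi(iy)|\le\beta,\qquad\|\phi(1+iy)\|_{A(X)}\le\beta\quad(y\in\mathbb R).\tag{11}$$

By the maximum principle, $|\phi|\le\beta$ on all of $S$. In particular $\|f\|_\theta\ge\max_X|f|$. We quote the finite dimensional duality theorem for complex interpolation.

**Theorem 2.3.** ([7]; [4], Section 4.5) *We have $\|f\|_\theta=\sup|\int f\,d\mu_\theta|$. The supremum is over families $\mu_z$ of complex measures on $X$, with masses in $\mathcal O$, such that $\mu_{iy}$ has total variation at most $1$ and $|\int e^{i\xi t}d\mu_{1+iy}(t)|\le1$ for all real $y,\xi$.*

The next lemma is what allows a fixed error in the lower bound.

**Lemma 2.4.** *There are absolute constants $\varepsilon_1,c_1\in(0,10^{-4})$ with the following property. Let $\Psi\in\mathcal O$ satisfy $|\Psi|\le M$, where $M\ge3$, and $\operatorname{Re}\Psi\ge0$ on $i\mathbb R$. Suppose that for each $s\ge1$ there is $\gamma_s\in\mathcal O$ with*

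$$|\gamma_s|\le8\ \text{ on }S,\qquad\Big|\gamma_s-\frac s{s+\Psi}\Big|\le\varepsilon_1\ \text{ on }i\mathbb R.$$

*If $x=c_1/\log M$ and $\Psi(x)$ is real, then $\Psi(x)\ge-1$.*

*Proof.* On $i\mathbb R$ we have $|s+\Psi|^2\ge s^2+|\Psi|^2$. Put

$$p_s(z)=\int\min\{1,(|\Psi|/s-1)_+\}\,d\omega_z.$$

This function is harmonic in $z$ and extends continuously to $S$. It is continuous and nonincreasing in $s$, and it vanishes for $s\ge M$. It lies between $\omega_z\{|\Psi|\ge2s\}$ and $\omega_z\{|\Psi|\ge s\}$.

*Step 1.* Fix an absolute $K\ge2$ with $2/\sqrt K\le17^{-8}/3$, and require $\varepsilon_1\le17^{-8}/3$. We claim that for $s\ge1$ and $0<\operatorname{Re}z\le1/4$,

$$p_s(z)\le1/2\quad\Longrightarrow\quad p_{Ks}(z)\le1/8.\tag{12}$$

Otherwise $\omega_z\{|\Psi|\le2s\}\ge1/4$ and $\omega_z\{|\Psi|\ge Ks\}\ge1/8$. Put $\gamma=\gamma_{s\sqrt K}$ and $\eta=\varepsilon_1+2/\sqrt K$. Then $|1-\gamma|\le\eta$ on the first set, and $|\gamma|\le\eta$ on the second. By (10),

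$$1\le|1-\gamma(z)|+|\gamma(z)|\le9\eta^{1/4}+8\eta^{1/8}<1,$$

a contradiction.

*Step 2.* We show that

$$p_{Ks}(z)\le\tfrac14p_s(z)+4\operatorname{Re}z\qquad\text{whenever }p_s(z)\le1/2.\tag{13}$$

At interior points with $p_s=1/2$, this follows from (12), or is trivial if $\operatorname{Re}z>1/4$. At points of $\partial S$ with $p_s\le1/2$, the left side is zero. The maximum principle for bounded harmonic functions on $\{p_s<1/2\}$ gives (13).

Let $s\ge1$ be the least number with $p_s(x)\le1/2$. Iterating (13) gives $p_{K^ks}(x)\le4^{-k}+6x$. Since $x\log M\le1$,

$$\int\log(1+|\Psi|/s)\,d\omega_x\le\log3+\log K\sum_{0\le k\le\log M/\log K}(4^{-k}+6x)\le C_1.\tag{14}$$

The constant $C_1$ does not depend on $\varepsilon_1$ or $c_1$.

*Step 3.* Put $y=1+\Psi(x)/s\in\mathbb R$. Apply (10) and (14) to $1+\Psi/s$ and to $1-\gamma_s(1+\Psi/s)$. We get

$$|y|\le C_2,\qquad|1-\gamma_s(x)y|\le C_2\sqrt{\varepsilon_1}.$$

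Let $R=\int\operatorname{Re}\frac s{s+\Psi}\,d\omega_x\in[0,1]$. Then $|\operatorname{Re}\gamma_s(x)-R|\le\varepsilon_1+8x$. For small enough $\varepsilon_1$ and $c_1$ it follows that $yR\ge0.9$, and so $y\ge0.9$.

If $s=1$, we are done. If $s>1$, then $p_s(x)=1/2$, so $|s/(s+\Psi)|\le2^{-1/2}$ on a set of measure at least $1/2$. Then $R<0.9$, which gives $y>1$ and $\Psi(x)>0$. □

The last lemma converts a bound on $\|\cdot\|_\theta$ into hyperbolic approximation. It uses the fact that $A(X)$ is an algebra closed under conjugation.

**Lemma 2.5.** *Let $0<\theta\le1/2$ and $\|u\|_\theta<e^{-1/N}$. Then some $g$ with $\|g\|_{A(X)}<1$ satisfies $H(u,g)\le C\theta^{-1}\log(2N)$ on $X$.*

*Proof.* Take $\phi$ as in (11), with $\phi(\theta)=u$ and $\beta=e^{-1/N}$. Put $w=\phi(1/2)$ and $s=1-|w|\ge1/(2N)$. These are functions on $X$, and the estimates below are pointwise. The map $z\mapsto\tan(\frac\pi2(z-\frac12))$ sends the open strip onto the disc. So Schwarz–Pick gives

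$$H(u,w)\le1/\theta,\qquad H\big(\phi(\tfrac12+iy),w\big)\le e^{\pi|y|}.\tag{15}$$

Let $k_0,k_1,k_2$ be the probability densities proportional to

$$e^{-y^2},\qquad(1+\cos y)e^{-y^2},\qquad(1+\sin y)e^{-y^2}.$$

Define

$$g_l=\int\phi(1+iy)k_l(y)\,dy=\int\phi(\tfrac12+iy)k_l(y+\tfrac i2)\,dy,\qquad l=0,1,2.$$

The two integrals agree by Cauchy's theorem. The first gives $\|g_l\|_{A(X)}\le\beta$. The second, with (7) and (15), gives $|g_l-w|\le Cs$. Hence $\tau_l:=|1-g_l\bar g_0|\le Cs$.

Next, $k_0(y-\frac i2)=e^{1/4+iy}k_0(y)$ is a linear combination $\sum a_lk_l(y)$, with absolute coefficients of sum $1$. Therefore

$$\sum_la_lg_l=\int\phi(\tfrac12+iy)k_0(y)\,dy.$$

By (7) and (15), the right side has modulus at most $1-cs$. Using (7) again,

$$cs\le1-|g_0|+\sum_l|a_l||g_l-g_0|\le C(\tau_0+\tau_1+\tau_2).\tag{16}$$

For $|\zeta|<1$ write $1-\zeta=\tau e^{i\alpha}$ with $|\alpha|<\pi/2$, and put

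$$V(\zeta)=1-\operatorname{Re}\sum_{k\ge2}\frac{\zeta^k}{k(k-1)}=\tau\big[(1-\log\tau)\cos\alpha+\alpha\sin\alpha\big].$$

Then $V\le2$ and $0.3\,\tau\le V\le\tau\log(e^3/\tau)$. Let $v=\frac16\sum_lV(g_l\bar g_0)\in[0,1]$. By (16) and $\tau_l\le Cs$,

$$cs\le v\le Cs\log(2N).$$

The series for $V$ shows that $\|1-v\|_{A(X)}\le1$. Thus $g=g_0(1-v)$ has norm at most $\beta$. Also $1-|g|\ge v$ and $|g-w|\le Cv$. By (5), $H(w,g)\le1+Cv/s\le C\log(2N)$. Now use (6) and (15). □

## 3. MAIN RESULTS

We begin with the two-sided estimate for general products.

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds. Let $N\ge2$ and $L\ge1$. Let $f_1,\dots,f_N:I\to\mathbb C$ be $L$-Lipschitz with $\max|f_j|=1$. Let $F$ and $\Delta$ be as in (3) and (9), and let $\ell=\log(2NL)$. Then*

*(i) for $0<\varepsilon\le1/2$,*
$$\log W_\varepsilon\le C\Delta\,\ell\log(1/\varepsilon);\tag{17}$$

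*(ii) for $0<\varepsilon\le\varepsilon_0$,*
$$\log W_\varepsilon\ge c\,\Delta\,\ell^{-2}-C\ell;\tag{18}$$

*(iii) if also $|f_j(t)|\le\varepsilon_0$ for all $j$ and all $|t|\ge\varepsilon_0/N$, then (18) holds with $W^*_\varepsilon$ in place of $W_\varepsilon$.*

*Proof.* (i) Choose $r_j,g_j$ in (9) with $H\le2\Delta$. Multiply both by $e^{-1/N}$, which does not increase $H$, and apply Lemma 2.2. We may then assume that

$$\prod_jr_j\ge\frac1{2e},\qquad r_j\le e^{-1/N},\qquad H(r_jf_j,g_j)\le16\Delta,$$

and that each $g_j$ is $10NL$-Lipschitz with norm less than $1$. Put

$$\rho=\Big(1-\frac1{16\Delta}\Big)^{1/2},\qquad a_j=\frac1\rho\cdot\frac{r_jf_j-g_j}{1-\bar g_jr_jf_j}.$$

By (5), $|a_j|\le1$. Since $|1-\bar g_jr_jf_j|\ge1/(2N)$, (4) gives $\|a_j\|_{A(I)}\le\Lambda:=CN^2L$. Consider

$$\phi_j(\zeta)=\frac{g_j+\zeta a_j}{1+\zeta\bar g_ja_j}=g_j+(1-|g_j|^2)\sum_{k\ge1}(-\bar g_j)^{k-1}a_j^k\zeta^k.\tag{19}$$

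We have $|\phi_j(\zeta)|\le1$ for $|\zeta|\le1$, and $\phi_j(\rho)=r_jf_j$. For every $k\ge0$, the $k$-th coefficient in (19) has norm at most $(2\Lambda)^k$ in $A(I)$. Expand

$$\Phi(\zeta,x)=\prod_j\phi_j(\zeta)(x_j)=\sum_{k\ge0}\Phi_k(x)\zeta^k.$$

At most $N^k$ multi-indices have sum $k$, so $\|\Phi_k\|_{A(I^N)}\le(2N\Lambda)^k$. For an integer $K\ge1$,

$$\Phi(\rho,x)-\sum_{k<K}(\rho^k-\rho^{2K-k})\Phi_k(x)=\rho^K\sum_{k\ge0}\rho^{|k-K|}\Phi_k(x).$$

The last sum is the Poisson integral of $\zeta^{-K}\Phi(\zeta,x)$ at $\rho$, so its modulus is at most $1$. Divide by $\prod r_j$. We obtain an approximant of $F$ with error at most $2e\cdot e^{-K/(32\Delta)}$ and norm at most $2e(2N\Lambda)^K$. Taking $K=\lceil32\Delta\log(12e/\varepsilon)\rceil$ and using Lemma 2.1 (i) proves (17).

(ii), (iii) Put $\kappa=\varepsilon_1/5$, $\varepsilon_0=\kappa/4$ and $b=\log(3+B_\kappa)$. By Lemma 2.1 (ii) and (iii), it is enough to prove

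$$\Delta\le Cb\,\ell^2.\tag{20}$$

Choose $G$ with $|G-F|\le\kappa$ and $\|G\|_{A(I^N)}\le e^b$. Put

$$M=N\big(1+\max_j\|f_j\|_{A(I)}\big)\le CNL,\qquad\theta=\frac{c_1}{b\log M}.$$

Theorem 2.3 gives families $\mu_{j,z}$ such that, after multiplication by unimodular constants, the functions $e_j(z)=\int f_j\,d\mu_{j,z}$ satisfy

$$e_j(\theta)\ge e^{-1/N}\|f_j\|_\theta.\tag{21}$$

By the maximum principle, the Fourier transform of $\mu_{j,z}$ is bounded by $1$ for every $z\in S$. Hence $|e_j|\le\|f_j\|_{A(I)}$ on $S$, while $|e_j|\le1$ on $i\mathbb R$. Put $d_j=1-e_j$ and $\Sigma=\sum_jd_j$. Then $|\Sigma|\le M$ on $S$, and $|d_j|^2\le2\operatorname{Re}d_j\le4$ on $i\mathbb R$.

Choose $t_j\in I$ with $|f_j(t_j)|=1$. For $0\le\lambda\le1/2$ define

$$\Gamma_\lambda(z)=\int G\ d\bigotimes_{j=1}^N\Big((1-\lambda)\overline{f_j(t_j)}\,\delta_{t_j}+\lambda\mu_{j,z}\Big).$$

The product measure has Fourier transform bounded by $1$ for $z\in S$, and total variation at most $1$ for $z\in i\mathbb R$. Consequently

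$$|\Gamma_\lambda|\le e^b\ \text{ on }S,\qquad\Big|\Gamma_\lambda-\prod_j(1-\lambda d_j)\Big|\le\kappa\ \text{ on }i\mathbb R.$$

The three lines theorem gives $|\Gamma_\lambda(z)|\le2e<8$ for $0\le\operatorname{Re}z\le1/b$.

On $i\mathbb R$, both $1-\lambda d_j$ and $e^{-\lambda d_j}$ have modulus at most $e^{-\lambda\operatorname{Re}d_j/2}$, and they differ by at most $\lambda^2\operatorname{Re}d_j$. Telescoping gives

$$\Big|\prod_j(1-\lambda d_j)-e^{-\lambda\Sigma}\Big|\le e^{1/2}\lambda^2(\operatorname{Re}\Sigma)\,e^{-\lambda\operatorname{Re}\Sigma/2}\le2\lambda.$$

Set $\Gamma_\lambda=0$ for $\lambda>1/2$. Then $|\Gamma_\lambda-e^{-\lambda\Sigma}|\le\kappa+4\lambda$ on $i\mathbb R$ for all $\lambda\ge0$. For $z\in S$ and $s\ge1$ put

$$\Psi(z)=\kappa\,\Sigma(z/b),\qquad\gamma_s(z)=\int_0^\infty e^{-\tau}\,\Gamma_{\kappa\tau/s}(z/b)\,d\tau.$$

On $i\mathbb R$ we have $s/(s+\Psi)=\int_0^\infty e^{-\tau}e^{-\tau\Psi/s}d\tau$. Hence $|\gamma_s-s/(s+\Psi)|\le5\kappa=\varepsilon_1$ there. The number $\Sigma(\theta)$ is real, so Lemma 2.4 yields $\Sigma(\theta)\ge-1/\kappa$. By (21) and the inequality $y\le e^{y-1}$,

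$$\prod_j\|f_j\|_\theta\le e\prod_je_j(\theta)\le e^{1-\Sigma(\theta)}\le e^{1+1/\kappa}.\tag{22}$$

Put $r_j=e^{-2/N}/\|f_j\|_\theta$. Since $\|f_j\|_\theta\ge\max_X|f_j|\ge e^{-1/N}$, we have $r_j\le e^{-1/N}$. Lemmas 2.5 and 2.2 give $g_j$ with $\|g_j\|_{A(I)}<1$ and

$$H(r_jf_j,g_j)\le C\theta^{-1}\log(2N)\le Cb\,\ell^2\quad\text{on }I.$$

By (22), $\prod r_j\ge e^{-3-1/\kappa}$. So $\prod r_j^\alpha\ge1/2$ for an absolute $\alpha\in(0,1]$. By (6) and (8), replacing $r_j$ by $r_j^\alpha$ costs only an absolute factor. This proves (20). □

**Remark.** Part (i) is a Jackson type inequality: $m$ neurons give error at most $2m^{-c/(\Delta\ell)}$. If $f$ is a product on $I^N$, then so are $A_nf$ and all its iterates. Their factors are Lipschitz, so the theorem applies to them after normalization, provided they are not identically zero.

We turn to the evaluation of $\Delta$. Let $f:\mathbb R\to\mathbb C$ be Lipschitz, with $\max|f|=1$ attained in $[-n,n]$, and take $f_j(t)=f(nt)$ for all $j$. Some $r_j$ in (9) is at least $2^{-1/N}$. Hence Schwarz–Pick gives

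$$\Delta=\inf_{\|g\|_{A(\mathbb R)}<1}\ \sup_{|t|\le n}H\big(2^{-1/N}f(t),g(t)\big).\tag{23}$$

Put $s(t)=1-|f(t)|+1/N$, and write $f=w|f|$ with $|w|=1$. The following two tests hold for every $N\ge1$.

**Lemma 3.2.** *(i) Let $\|g\|_{A(\mathbb R)}\le1$, $1\le D\le N$, $K\ge1$ and $v=1-|g|+D/N$. If*
$$|f-g|^2\le KDsv\quad\text{on }\mathbb R,\tag{24}$$
*then $\Delta\le CKD$.*

*(ii) Let $y_0=\sum_{k\ge1}m_ky_k$ be a finite relation between points of $[-n,n]$, where the $m_k$ are integers of sum $1$. Put $Q=\sum|m_k|$, and suppose $s(y_k)\le\beta$ for $k\ge1$. Then*

$$\Delta^2\ge\frac c{Q^2\beta}\quad\text{if }|f(y_0)|\le\tfrac12,\tag{25}$$

$$\Delta\ge\frac c{Q^2\beta}\Big|w(y_0)-\prod_kw(y_k)^{m_k}\Big|\quad\text{if }s(y_0)\le\beta.\tag{26}$$

*Proof.* (i) Use $g'=(1-D/(2N))g$ in (23). We have $1-|g'|\ge cv$ and $1-2^{-1/N}|f|\ge cs$. Also $|2^{-1/N}f-g'|\le|f-g|+2D/N$ and $(D/N)^2\le Dsv$. Now apply (5).

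(ii) Take $g$ in (23) with $H\le2\Delta$. By (7), $|g-w|\le C\Delta s$ on $[-n,n]$. Write $g(t)=\mathbb E[\omega e^{i\xi t}]$, with random $\xi\in\mathbb R$ and random $\omega$ of modulus $1$. Put $Y_k=\overline{w(y_k)}\,\omega e^{i\xi y_k}$.

The product $\prod Y_k^{m_k}$ consists of $Q$ unimodular factors $U_l$, each equal to some $Y_k$ or $\bar Y_k$. They satisfy $|\mathbb EU_l-1|\le\eta:=C\Delta\beta$, and hence $\mathbb E|U_l-1|^2\le2\eta$. Moreover,

$$\Big|\prod U_l-1-\sum(U_l-1)\Big|\le\sum_{l<l'}|U_l-1||U_{l'}-1|.$$

Taking expectations, we get

$$\Big|g(y_0)-\prod_kw(y_k)^{m_k}\Big|\le Q^2\eta.$$

This implies (26). If $|f(y_0)|\le1/2$, then (7) gives $1-|g(y_0)|\ge c/\Delta$, and (25) follows. □

Now let $f$ be Lipschitz and tend to $0$ at infinity. Suppose that $\max|f|=1$ is attained at finitely many *peaks* $t_1,\dots,t_J$, near each of which $f$ is real analytic. Let $p_j$ be the order of the zero of $1-|f|$ at $t_j$, and number the peaks so that $p=p_1$ is the largest.

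To define the remaining data, replace $f(t)$ by $ae^{i\xi t}f(t+t_1)$, with $|a|=1$ and $\xi\in\mathbb R$, so that

$$t_1=0,\qquad f(0)=1,\qquad f'(0)=0.$$

Put $u_j=f(t_j)$, and let $q_j\le p_j$ be the order of the zero of $f-u_j$ at $t_j$. Set

$$\gamma_0=\max\Big\{\tfrac12,\ \max_j\big(1-q_j/p_j\big)\Big\}.$$

Call $f$ *frustrated* if there are integers $m_j$ with $\sum m_jt_j=0$ and $\prod u_j^{m_j}\ne1$.

For $J\ge2$, let $\tau=(\tau_1,\dots,\tau_d)$ be a basis of the group $\sum\mathbb Zt_j$. Call the peaks *Diophantine* if, for every $\nu>d-1$,

$$|\langle k,\tau\rangle|\ge c_\nu\|k\|_\infty^{-\nu},\qquad0\ne k\in\mathbb Z^d.\tag{27}$$

By Schmidt's theorem [18], this holds whenever the differences of the peaks are algebraic.

**Theorem 3.3.** *Let $f$ be as above and $F(x)=\prod_{j=1}^Nf(nx_j)$. Then $\Delta=N^{\gamma+o(1)}$ as $N\to\infty$, uniformly in $n\ge n_0(f)$, in each of the following cases.*

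*(i) If $J=1$, then $\gamma=\max\{\frac12-\frac1p,\ 1-\frac{q_1}p\}$.*

*(ii) If $J\ge2$ and all $u_j=1$, then $\gamma=\gamma_0$.*

*(iii) If $f$ is frustrated, then $\gamma=1$.*

*(iv) Suppose that $f$ is not frustrated and some $u_j\ne1$. Assume either that $d=1$, or that the peaks are Diophantine and all $u_j$ are roots of unity. Then*
$$\gamma=\max\Big\{\gamma_0,\ 1-\frac2{pd}\Big\}.$$

*Except in case (iv) with $d\ge2$, we even have $\Delta\asymp N^\gamma$.*

*Fix $0<\varepsilon\le\varepsilon_0$ and $A>1$, and let $C_fN\le n\le N^A$ with $C_f$ large enough. In each of these cases, if $\gamma>0$, then*
$$\log W_\varepsilon=N^{\gamma+o(1)},\qquad\log W_\varepsilon^*=N^{\gamma+o(1)}.$$
*In the same range, and without the extra assumptions in (iv), each of $W_\varepsilon,W^*_\varepsilon$ is polynomially bounded in $N$ if and only if $J=1$ and $p=2$.*

*Proof.* Constants may now depend on $f$ and $\nu$, and $N$ is large. Our lower bounds use points of a fixed bounded set, and our upper bounds hold on all of $\mathbb R$. So the normalization of $f$ does not affect them. Put $\delta_j=N^{-1/p_j}$ and $\delta=\delta_1\ge\delta_j$. We have $s\lesssim1/N$ within distance $2\delta_j$ of $t_j$. In any relation, the coefficient of the point $0$ can be adjusted to make the sum of the coefficients $1$.

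In case (iv), the map $t_j\mapsto u_j$ extends to a nontrivial character of $\sum\mathbb Zt_j$. We denote its value at $\langle k,\tau\rangle$ by $\chi(k)$. We use (27) with $\nu=0$ if $d=1$, and with an arbitrary $\nu>d-1$ otherwise.

*Lower bounds.* Apply (25) to $y_0=m\delta$, with $m\asymp1/\delta$ and $|f(y_0)|\le1/2$. This gives $\Delta\gtrsim N^{1/2-1/p}$. If $J\ge2$, use $y_0=mt_2$ with $m$ fixed and large. This gives $\Delta\gtrsim N^{1/2}$.

Next apply (26). If $2\le q_j<p_j$, use the relation
$$t_j+2\delta_j=2(t_j+\delta_j)-t_j.$$
If $q_j=1$, use the relation
$$t_j+\delta_j=t_j+\delta_j-0$$
between the points $t_j+\delta_j,\ t_j,\ \delta_j,\ 0$, and recall that $w(\delta_j)=1+O(\delta_j^2)$. In both cases Taylor's formula shows that the phase difference in (26) has exact order $\delta_j^{q_j}$. Thus $\Delta\gtrsim N^{1-q_j/p_j}$, which is also trivially true for $q_j=p_j$.

If $f$ is frustrated, (26) gives $\Delta\gtrsim N$. Since always $\Delta\le CN$, this proves (iii).

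In case (iv), consider the convex body

$$\mathcal K=\{x\in\mathbb R^d:\|x\|_\infty\le1,\ |\langle x,\tau\rangle|\le\delta\}.$$

Its volume is $\asymp\delta$. By (27), its first minimum with respect to $\mathbb Z^d$ is $\gtrsim\delta^{-1/(\nu+1)}$. By Minkowski's second theorem, its last minimum satisfies $\lambda_d\lesssim\delta^{-1+(d-1)/(\nu+1)}$.

Let $m=\lceil d\lambda_d\rceil$. Then $m\mathcal K$ contains $d$ independent lattice vectors together with the parallelepiped they span. So its lattice points generate $\mathbb Z^d$, and one of them, $k$, has $\chi(k)\ne1$. For $d=1$ we take $k=1$. For $d\ge2$ the character has finite order. In both cases $|\chi(k)-1|\gtrsim1$.

Put $y=\langle k,\tau\rangle/m$. Then $|y|\le\delta$ and $w(y)^m=1+O(m\delta^2)=1+o(1)$. Write $\langle k,\tau\rangle$ as an integer combination of the peaks with coefficients $O(m)$, and apply (26) to $0=\langle k,\tau\rangle-my$. We obtain $\Delta\gtrsim N/m^2$. This is of order $N^{1-2/p}$ if $d=1$. For $d\ge2$, letting $\nu\downarrow d-1$ gives $\Delta\ge N^{1-2/(pd)-o(1)}$.

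*Upper bound in (i).* Put $D=N^\gamma$, $\lambda=D\delta^{p-2}\le1$ and $g=1-\lambda+\lambda e^{-t^2}$. With $z=\delta+\min\{|t|,1\}$ we have

$$s\asymp z^p,\qquad v\asymp\lambda z^2,\qquad|f-g|\lesssim z^{q_1}+\lambda z^2.$$

Both $z^{2q_1}$ and $\lambda^2z^4$ are $\lesssim D\lambda z^{p+2}$ for $\delta\le z\le2$, as one checks at the two endpoints. This is (24).

*Upper bounds in (ii) and (iv).* Let $y(t)$ be the distance from $t$ to the nearest peak, and let $u(t)$ be the value of $f$ at that peak. For $D\ge N^{\gamma_0}$,

$$|f-u|^2\lesssim sD^2/N\le Dsv.\tag{28}$$

Near $t_j$ this says $y^{2q_j}\lesssim(D^2/N)(\delta_j+y)^{p_j}$, which is checked at $y=\delta_j$ and $y=1$. Away from the peaks, $s\asymp1$ and $D^2\ge N$. Taking $g=1$ proves (ii).

For (iv), put $Q=\delta^{-1/(\nu+1)}$ and $D=\max\{N^{\gamma_0},N/Q^2\}$. By (27) there is $K\asymp Q^\nu$, $K\ge1$, such that the points $\langle k,\tau\rangle$ with $\|k\|_\infty\le Q$ are $4/K$-separated. Let $\rho$ be the cubic B-spline supported in $[-1,1]$, normalized by $\rho(0)=1$. It is nonnegative and positive definite, and $1-\rho(t)\asymp\min\{t^2,1\}$. Define

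$$g(t)=\sum_{k\in\mathbb Z^d}\chi(k)\Big(\prod_{l=1}^d\rho(k_l/Q)\Big)\rho\big(K(t-\langle k,\tau\rangle)\big).$$

The coefficients form a positive definite sequence on $\mathbb Z^d$, so $g$ has a nonnegative Fourier transform. The summands have disjoint supports. Hence $\|g\|_{A(\mathbb R)}=g(0)=1$.

By (28), it remains to show that $|u-g|^2\lesssim Dsv$. Since $s\gtrsim(\delta+\min\{y,1\})^p$ and $K\asymp1/(Q\delta)$,

$$Ds\gtrsim Q^{-2}+K^2\min\{y,1\}^2.\tag{29}$$

If $y\le1/K$, then $g=u|g|$. So $|u-g|=1-|g|\lesssim Q^{-2}+K^2y^2\lesssim Ds$, and also $|u-g|\le v$.

If $y>1/K$, it suffices to show that $Dsv\gtrsim1$. When $g(t)=0$, this follows from (29). Otherwise $t$ is within $1/K$ of a point $\langle k,\tau\rangle$ that is not a peak, with $1\le\|k\|_\infty\le Q$. By separation and (27), $y\gtrsim\|k\|_\infty^{-\nu}$. Thus

$$s\gtrsim\|k\|_\infty^{-p\nu},\qquad v\gtrsim\|k\|_\infty^2/Q^2+D/N.$$

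For $d=1$ we get $Dsv\gtrsim D^2/N\ge1$. For $d\ge2$ we have $p\nu\ge2$ and $N=Q^{p(\nu+1)}$, so

$$Dsv\gtrsim NQ^{-4}\|k\|_\infty^{2-p\nu}\ge NQ^{-2-p\nu}=Q^{p-2}\ge1.$$

Therefore $\Delta\lesssim D$. Since $N/Q^2=N^{1-2/(p(\nu+1))}$, this proves (iv).

The statements on $W_\varepsilon$ and $W_\varepsilon^*$ follow from Theorem 3.1. Its concentration condition holds for $n\ge C_fN$, and $\ell\asymp\log N$. Finally, $\Delta\asymp1$ when $J=1$ and $p=2$. In every other situation our first two lower bounds give $\Delta\gtrsim N^{1/4}$. □

**Remark.** For $f(t)=\exp(it^q-t^p)$, with $p$ even and $2\le q\le p/2$, case (i) gives $\gamma=1-q/p$. So every rational exponent in $[1/2,1)$ occurs. For real profiles with exactly four peaks, all of order $2$, the theorem gives:

| peaks | values | $\gamma$ |
|---|---|---|
| any four points | $1,1,1,1$ | $1/2$ |
| $0,1,\sqrt2,\sqrt3$ | $1,1,1,-1$ | $2/3$ |
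| $0,1,2,3$ | $1,1,1,-1$ | $1$ |

We close with the densities of [1].

**Corollary 3.4.** *Let $h_1,\dots,h_N$ belong to a fixed finite set of general sigmoids, and let $N_h$ be the number of occurrences of $h$. For $F(x)=Z(nx)/Z(0)$ and $n\ge n_0$,*

$$\Delta\asymp\max_{h:\,N_h\ge1}\ \sup_{0<y\le1}\frac y{\big(1-\psi_h(y)/\psi_h(0)+1/N_h\big)^{1/2}}.\tag{30}$$

*In particular, if $h''(1)\ne0$ for each $h$, then $W_\varepsilon\le(2Nn)^{C\log(1/\varepsilon)}$ for $0<\varepsilon\le1/2$. Here $n_0$ and all constants depend only on the finite set.*

*Proof.* By (6) and (8), $\Delta$ is comparable to the largest index among the groups of equal factors. So consider one group, with $f=\psi_h/\psi_h(0)$ and $N_h$ factors. Let $D$ be the maximum of $1$ and the supremum in (30).

For $0<y\le1$, apply (25) to a bounded multiple $y_0=my$ with $m\asymp1/y$ and $f(y_0)\le1/2$. This gives $\Delta\gtrsim D$.

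Conversely, take $g=1-(1-e^{-t^2})/D$. We have $1-f\le s$ and $1-f\lesssim\min\{t^2,1\}\lesssim Dv$. Also $1-g\le v$ and $1-g\le Ds$. So (24) holds.

Finally, $\psi_h''(0)=h''(1)/2$, so $D$ is bounded when $h''(1)\ne0$. □

## 4. CONCLUSION

For products of normalized Lipschitz factors, the logarithm of the one hidden layer size at a small fixed error is determined, up to powers of $\log(2NL)$, by univariate approximation in the hyperbolic metric. Three questions are not settled here. The first is the exact power of the logarithm. The second is whether the lower bound for unrestricted weights holds without concentration of the factors. The third is the explicit value of $\Delta$ when the arithmetic assumptions of Theorem 3.3 (iv) fail, although Theorem 3.1 still applies in that case.
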